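\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathrm{Ball}}

\title{A One-Variable Proof of Consistency\\ for Posterior Ratio Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior ratio estimation compares two distributions of a latent variable using only likelihoods and prior samples. Liu, Zhang, Yi and Kolar showed that it is consistent under two conditions on the sample gradient and Hessian. We prove their theorem, with the same constants, by checking the sign of one derivative along a ray. The argument also shows that the estimator exists and is unique. Applied to the exponential of the loss, it gives almost sure consistency with neither sample condition. No Lagrange multiplier, matrix inverse, concentration inequality or uniform convergence theorem is needed. As by-products, we recover the error bound for the dual estimator and correct the asymptotic covariance.
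\end{abstract}

\section{Introduction}
Many learning problems, such as change detection and covariate shift adaptation, ask how one distribution differs from another. Density ratio estimators such as KLIEP \cite{sugiyama} answer this by fitting the ratio of the two densities. When the variable of interest is hidden, the relevant densities are posteriors. For this setting, Liu, Zhang, Yi and Kolar \cite{liu} introduced Posterior Ratio Estimation (PRE). Their main theorem says that PRE is consistent if the sample loss has a small gradient at the target and enough curvature near it.

Their proof confines the estimator to a ball, expands the KKT equation, inverts a matrix, and then removes the constraint by complementary slackness. The two conditions are checked separately, under boundedness assumptions, using concentration results from \cite{kim}.

General methods for convex losses offer other routes. One can compare the loss on a sphere with the loss at its centre \cite{negahban,dorsi}. However, this doubles the radius, and so asks for curvature where the theorem may not supply it. One can also prove consistency through uniform convergence of convex functions \cite{hjort}, but this rests on a further theorem and does not give the finite-sample radius.

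In this paper we follow the \emph{slope} of the loss along rays from the target. The gradient condition bounds the initial slope, and the curvature condition makes the slope positive at exactly the required radius. This proves the finite-sample statement. We then \emph{remove the logarithm} from the loss. The minimizer does not move, but the Hessian becomes an average of positive semidefinite terms, each of which has a lower bound free of the parameter. The same ray argument now needs only the law of large numbers, and both sample conditions can be dropped.

\section{Posterior Ratio Estimation}
\subsection{Problem Setting}
We are given
\begin{itemize}
\item i.i.d.\ samples $\{x_p^{(i)}\}_{i=1}^{n_p}$ and $\{x_q^{(i)}\}_{i=1}^{n_q}$ from priors $p$ and $q$;
\item likelihoods $l_p,l_q\ge0$ of two fixed observations, with $0<\E_p[l_p],\E_q[l_q]<\infty$;
\item a feature map $f$ into $\R^d$, with $\E_p[l_p\|f\|]<\infty$.
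\end{itemize}
We write $\hE_p,\hE_q$ for the sample averages and $n:=n_p\wedge n_q$. Almost sure limits are taken as $n\to\infty$, each sample being the start of an infinite sequence.

\subsection{Model and Estimator}
PRE models the posterior ratio by $e^{\langle\delta,f\rangle}/Z(\delta)$, where $Z(\delta):=\E_q[l_qe^{\langle\delta,f\rangle}]/\E_q[l_q]$. Let
\[
m:=\frac{\E_p[l_pf]}{\E_p[l_p]},\qquad \hat m:=\frac{\hE_p[l_pf]}{\hE_p[l_p]}.
\]
Dividing the population and sample objectives of \cite{liu} by $\E_p[l_p]$ and $\hE_p[l_p]$ gives, up to additive constants,
\begin{equation}\label{eq.loss}
L(\delta):=\log\E_q\big[l_qe^{\langle\delta,f-m\rangle}\big],\qquad
\ell(\delta):=\log\hE_q\big[l_qe^{\langle\delta,f-\hat m\rangle}\big].
\end{equation}
The estimator $\hat\delta$ minimizes $\ell$ over $\R^d$. The function $\ell$ is smooth, and it is convex because its Hessian is a weighted covariance matrix. Events involving $\ell$ are understood to include $\hE_p[l_p],\hE_q[l_q]>0$, which holds almost surely for large $n$.

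\subsection{Relationship with Earlier Proofs}
We know of no other published proof of this particular theorem than the one in \cite{liu}. That proof applies the mean value theorem coordinate by coordinate and treats the result as a single Hessian. This needs repair, since rows taken from different positive definite matrices can form a singular matrix. On a ray the issue does not arise.

The shortest general alternative we know is the comparison of values in \cite{negahban} and \cite[Theorem 3.1]{dorsi}. Its limitation is visible on $\kappa t^2/2-gt$ with $\kappa,g>0$: the slope turns positive at $g/\kappa$, but the value only at $2g/\kappa$. Thus, in the notation of Theorem \ref{thm.main} below, it loses a factor of two and misses the range $1<C_r<2$. The fixed point argument of \cite[Theorem 2.1]{kuchibhotla} needs two-sided control of the Hessian. Consistency without sample conditions can also be obtained from \cite[Lemmas 1 and 2]{hjort}, where the first lemma upgrades pointwise convergence to uniform convergence. We avoid that step. For KLIEP, \cite{givens} gives tail bounds under bounded features, and \cite{banzato} shows that a minimizer need not exist, so existence has to be proved.

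Our ingredients are classical. Locating a root from the sign of the radial derivative on a sphere goes back at least to Aitchison and Silvey \cite{aitchison}, and \cite[Lemma 12]{elmhamdi} is a convex version. Proposition \ref{prop.ray} is an elementary instance of this principle. The loss without the logarithm is the usual exponential tilting criterion \cite{kitamura}, and termwise exponential bounds on Hessians are familiar from \cite{bach}. Our contribution is to combine them so that one short argument gives both the finite-sample bound and unconditional consistency.

\section{Consistency and Asymptotic Normality of $\hat\delta$}
\paragraph{Notations.} $\|\cdot\|$ is the Euclidean norm, $\Ball(a,R)$ is a closed ball, and $\lambda_{\min}$ is the smallest eigenvalue. $A\succeq B$ means that $A-B$ is positive semidefinite, and $\rightsquigarrow$ is convergence in distribution.

\subsection{Consistency of $\hat\delta$}
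\begin{assumption}\label{ass}
$L$ has a unique minimizer $\delta^*$, and $Z$ is finite near $\delta^*$.
\end{assumption}
Uniqueness is Assumption 1 of \cite{liu}. Finiteness is implicit there, where the population objective is taken to be twice differentiable everywhere.

\begin{thm}\label{thm.main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] Fix $n_p,n_q$ and constants $R_1,R_2>0$, $C_r\ge1$. Suppose that
\begin{equation}\label{eq.grad}
\|\nabla\ell(\delta^*)\|\le R_1/\sqrt n
\end{equation}
with probability at least $1-\epsilon_{R_1}$, and that
\begin{equation}\label{eq.hess}
\inf_{\delta\in\Delta_n}\lambda_{\min}[\nabla^2\ell(\delta)]>R_2,\qquad
\Delta_n:=\Ball\Big(\delta^*,\frac{C_rR_1}{R_2\sqrt n}\Big),
\end{equation}
with probability at least $1-\epsilon_{R_2}$. Then, with probability at least $1-\epsilon_{R_1}-\epsilon_{R_2}$, the estimator $\hat\delta$ exists, is unique, and satisfies
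\[
\|\hat\delta-\delta^*\|<\frac{R_1}{R_2\sqrt n}.
\]
\item[(ii)] Without assuming \eqref{eq.grad} or \eqref{eq.hess}, almost surely $\hat\delta$ exists and is unique for all large $n$, and $\hat\delta\to\delta^*$.
\end{enumerate}
\end{thm}

Theorem 1 of \cite{liu} assumes \eqref{eq.grad} and \eqref{eq.hess} with $C_r>1$, and asserts convergence in probability, qualified by the level $1-\epsilon_{R_1}-\epsilon_{R_2}$. Part (i) is the quantitative form of this assertion that its proof derives. Part (ii) gives the convergence with no qualification. (The statement in \cite{liu} attaches probability $\epsilon_{R_1}$ to \eqref{eq.grad}, while its proof uses $1-\epsilon_{R_1}$. Part (ii) covers either reading.)

The two propositions below do all the work. They are put together in Section \ref{sec.proof1}.

\subsection{The Slope along a Ray}
\begin{prop}\label{prop.ray}
Let $F:\R^d\to\R$ be convex and $C^2$, and let $\kappa,\rho>0$. Suppose that $\|\nabla F(\delta^*)\|\le\kappa\rho$ and that $\lambda_{\min}[\nabla^2F]>\kappa$ on $\Ball(\delta^*,\rho)$. Then $F$ has exactly one minimizer, and its distance from $\delta^*$ is less than $\rho$.
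\end{prop}
\begin{proof}
For a unit vector $u$, put $\phi(t):=F(\delta^*+tu)$. For every $t\ge\rho$,
\begin{equation}\label{eq.slope}
\phi'(t)\ \ge\ \phi'(\rho)\ =\ \phi'(0)+\int_0^\rho\phi''(s)\,ds\ >\ -\|\nabla F(\delta^*)\|+\kappa\rho\ \ge\ 0.
\end{equation}
So from any point at distance at least $\rho$, we can strictly lower $F$ by moving along the ray to just inside the ball. Hence the minimum over the compact ball is global, and is attained only in its interior. There $F$ is strictly convex, so the minimizer is unique.
\end{proof}

Part (i) of Theorem \ref{thm.main} is the case $F=\ell$ and needs nothing more.

\subsection{Gradient and Hessian of $e^{\ell}$}
For part (ii) we use
\[
G(\delta):=e^{\ell(\delta)}=\hE_q\big[l_qe^{\langle\delta,f-\hat m\rangle}\big],
\]
which is smooth and convex and has the same minimizers as $\ell$. Since $Z$ is a moment generating function that is finite near $\delta^*$, it can be differentiated there under the integral sign. Thus $\nabla L(\delta^*)=0$ reads
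\begin{equation}\label{eq.moment}
\E_q\big[l_qe^{\langle\delta^*,f\rangle}(f-m)\big]=0,
\end{equation}
with an absolutely convergent integral.

\begin{prop}\label{prop.exp}
Under Assumption \ref{ass} there is a constant $\kappa>0$ such that, almost surely, $\nabla G(\delta^*)\to0$ and, for all large $n$, $\lambda_{\min}[\nabla^2G]>\kappa$ on $\Ball(\delta^*,1)$.
\end{prop}
\begin{proof}
The strong law of large numbers gives $\hat m\to m$ and, with \eqref{eq.moment},
\[
\nabla G(\delta^*)=e^{-\langle\delta^*,\hat m\rangle}\,\hE_q\big[l_qe^{\langle\delta^*,f\rangle}(f-\hat m)\big]\to0.
\]
Let $c:=\|\delta^*\|+1$. For all $\delta\in\Ball(\delta^*,1)$, the Cauchy--Schwarz inequality gives
\begin{align*}
\nabla^2G(\delta)&=\hE_q\big[l_qe^{\langle\delta,f-\hat m\rangle}(f-\hat m)(f-\hat m)^\top\big]\\
&\succeq\hE_q\big[l_qe^{-c\|f\|-c\|\hat m\|}(f-\hat m)(f-\hat m)^\top\big]=:\hat A.
\end{align*}
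The matrix $\hat A$ does not depend on $\delta$. On expanding the product, it is a continuous function of $\hat m$ and of averages of $l_q$ times bounded functions. So the strong law gives
\[
\hat A\to A:=\E_q\big[l_qe^{-c\|f\|-c\|m\|}(f-m)(f-m)^\top\big].
\]
If $u^\top Au=0$, then $l_q\langle u,f-m\rangle=0$ $q$-almost surely. By \eqref{eq.loss}, $L(\delta^*+u)=L(\delta^*)$, and uniqueness forces $u=0$. Hence $\kappa:=\lambda_{\min}[A]/2>0$ works.
\end{proof}

The two samples need not be independent of each other here. This matters for the local classifier application of \cite{liu}, where one sample serves both priors.

\subsection{Asymptotic Normality of $\hat\delta$}
This subsection and Section \ref{sec.dual} give consequences, and are not used for Theorem \ref{thm.main}. Let $z:=f-m$ and $w:=l_qe^{\langle\delta^*,f\rangle}/\E_q[l_qe^{\langle\delta^*,f\rangle}]$, and define
\[
\Sigma:=\E_q[wzz^\top]=\nabla^2L(\delta^*),\qquad
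V_p:=\mathrm{Var}_p\Big[\frac{l_pz}{\E_p[l_p]}\Big],\qquad
V_q:=\mathrm{Var}_q[wz].
\]

\begin{thm}\label{thm.clt}
Let Assumption \ref{ass} hold, let the two samples be independent, and let $V_p,V_q$ be finite. If $n\to\infty$ and $n_p/n_q\to\gamma<\infty$, then
\[
\sqrt{n_p}\,(\hat\delta-\delta^*)\rightsquigarrow\mathcal N\big(0,\ \Sigma^{-1}(V_p+\gamma V_q)\Sigma^{-1}\big).
\]
\end{thm}

See Section \ref{sec.proof2} for the proof. Theorem 2 of \cite{liu} has $f$ in place of $z$ in the two variances, which omits the fluctuation of the sample normalizers. The variances agree when $m=0$, but not in general. For example, take $l_p=l_q=1$, $f(x)=x$, $p=\mathcal N(1,1)$, $q=\mathcal N(0,1)$ and $\gamma=1$. Then $\delta^*=m=\Sigma=V_p=1$, and $w^2q$ is $e$ times the $\mathcal N(2,1)$ density. So $V_q=2e$, whereas $\mathrm{Var}_q[wf]=5e-1$. The limiting variance is $1+2e$, while the uncentred formula gives $5e$.

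\section{The Dual Estimator}\label{sec.dual}
The dual method of \cite{liu} first finds a probability vector $\hat\mu$ minimizing
\[
\sum_{i}\mu_i\log\frac{\mu_i}{l_q(x_q^{(i)})}\quad\text{subject to}\quad
\Big\|\sum_i\mu_if(x_q^{(i)})-\hat m\Big\|\le R_n,
\]
where $i$ runs over the indices with $l_q(x_q^{(i)})>0$. It then chooses $\delta$ to minimize the residual
\[
E(\delta):=\Big\|\nabla\ell(\delta)+\hat m-\sum_i\hat\mu_if(x_q^{(i)})\Big\|.
\]
Its error bound also follows from \eqref{eq.slope}.

\begin{prop}
Let $R_3,C_0\ge0$, $0\le R_n\le R_3/\sqrt n$ and $\rho:=\frac{R_1+R_3}{R_2\sqrt n}+\frac{C_0}{R_2}$. Suppose that \eqref{eq.grad} holds and that $\lambda_{\min}[\nabla^2\ell]>R_2$ on $\Ball(\delta^*,\rho)$. Then $\hat\mu$ exists, and $E(\delta)\le C_0$ implies $\|\delta-\delta^*\|<\rho$.
\end{prop}
\begin{proof}
By Proposition \ref{prop.ray}, $\hat\delta$ exists. Since $\nabla\ell(\hat\delta)=0$, the weights proportional to $l_qe^{\langle\hat\delta,f\rangle}$ are feasible, so $\hat\mu$ exists by compactness. If $E(\delta)\le C_0$, then
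\[
\|\nabla\ell(\delta)\|\le C_0+R_n\le R_2\rho-\|\nabla\ell(\delta^*)\|.
\]
By \eqref{eq.slope}, this is impossible when $\|\delta-\delta^*\|\ge\rho$.
\end{proof}

A union bound gives Theorem 3 of \cite{liu}, with the probabilities $1-\epsilon_{R_1}$ and $1-\epsilon_{R_2}$ used in its proof.

\section{Conclusions}
The consistency of PRE comes down to the one-variable inequality \eqref{eq.slope}. For the loss $\ell$, it gives the finite-sample bound of \cite{liu} with unchanged constants. For $e^\ell$, it shows that uniqueness of the population minimizer already implies almost sure consistency.

\section{Proof of Theorem \ref{thm.main}}\label{sec.proof1}
\begin{proof}
(i) Conditions \eqref{eq.grad} and \eqref{eq.hess} hold together with probability at least $1-\epsilon_{R_1}-\epsilon_{R_2}$. On that event, apply Proposition \ref{prop.ray} with $F=\ell$, $\kappa=R_2$ and $\rho=R_1/(R_2\sqrt n)$.

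(ii) Work on the almost sure event of Proposition \ref{prop.exp}, and fix any $\rho\in(0,1]$. For all large $n$, $F=G$ satisfies the hypotheses of Proposition \ref{prop.ray}. So $\hat\delta$ exists, is unique, and satisfies $\|\hat\delta-\delta^*\|<\rho$.
\end{proof}

\section{Proof of Theorem \ref{thm.clt}}\label{sec.proof2}
\begin{proof}
By Theorem \ref{thm.main}(ii), $h:=\hat\delta-\delta^*\to0$ almost surely. The equation $\nabla\ell(\hat\delta)=0$ says
\begin{equation}\label{eq.score}
\hE_q\big[w(f-\hat m)e^{\langle h,f\rangle}\big]=0.
\end{equation}
For $a>0$ we have $e^{2a\|f\|}\le\sum_{\sigma\in\{\pm1\}^d}e^{2a\langle\sigma,f\rangle}$. So Assumption \ref{ass} provides $a>0$ with $\E_q[we^{2a\|f\|}]<\infty$.

Now use $|e^s-1-s|\le s^2e^{|s|}$. Once $\|h\|\le a$, replacing the exponential in \eqref{eq.score} by $1+\langle h,f\rangle$ causes an error of norm at most
\[
\|h\|^2\,\hE_q\big[w(\|f\|+\|\hat m\|)\|f\|^2e^{a\|f\|}\big]=O(\|h\|^2)\quad\text{almost surely}.
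\]
Also, $\hE_q[w(f-\hat m)f^\top]\to\E_q[wzf^\top]=\Sigma$, because $\E_q[wz]=0$ by \eqref{eq.moment}. Therefore
\[
(\Sigma+o(1))\,h=-\hE_q[w(f-\hat m)]=\frac{\hE_q[w]}{\hE_p[l_p]}\,\hE_p[l_pz]-\hE_q[wz].
\]
The matrix $\Sigma$ is invertible, since it has the same null space as the matrix $A$ in the proof of Proposition \ref{prop.exp}. The terms $\hE_p[l_pz]$ and $\hE_q[wz]$ are independent averages of centred i.i.d.\ vectors with finite variance, and $\hE_q[w]/\hE_p[l_p]\to1/\E_p[l_p]$. Multiplying by $\sqrt{n_p}$, the central limit theorem and Slutsky's lemma give the result.
\end{proof}

\end{document}
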